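# Weak Connectivity of the Union Graph Is Necessary and Sufficient for On-Policy Distributed Actor–Critic Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed actor–critic (AC) algorithms for cooperative multiagent reinforcement learning (MARL) are known to converge over directed graphs that are jointly strongly connected in every window of fixed length. This article determines how much connectivity is needed in the standard model, where rewards are private and all agents observe the state and the joint action. With exactly on-policy sampling, the known guarantees are attainable if and only if the union of all the graphs is weakly connected. Thus $N-1$ one-way messages can serve $N$ agents for an entire run. On every other graph sequence, including the empty one, a regular total variation deviation $\epsilon_t$ from the policy makes them attainable if and only if $\sum_t\epsilon_t^2=\infty$. For a range of polynomial critic stepsizes $\beta_t$, a message-free algorithm follows the centralized critic with mean square error $O(\beta_t^2/\epsilon_t^2)$, and this order is optimal.**

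***Index Terms*—Directed graph, distributed actor–critic (AC) algorithm, implicit communication, multiagent reinforcement learning (MARL).**

## I. Introduction

Reinforcement learning (RL) studies how a decision maker can improve its behavior from the rewards it collects [1]. In cooperative multiagent RL (MARL), several agents act on one environment, each sees only its own reward, and the team is judged by the average reward.

The usual way to pool private rewards is to interleave temporal difference (TD) learning with consensus over a communication graph. Kar *et al.* [2] did this for Q-learning. Zhang *et al.* [3] gave convergent actor–critic (AC) algorithms with linear critics, and finite-time bounds followed in [4] and [5]. These AC methods use weights that are doubly stochastic, at least in expectation.

For directed graphs, Lin *et al.* [6] used the push-sum protocol. Dai *et al.* [7], whose Theorems 1 and 2 we improve, proved almost sure convergence in two cases: a fixed strongly connected graph with row stochastic weights, and a uniformly strongly connected sequence with known out-degrees. For policy evaluation, Lin *et al.* [8] gave finite-time bounds under uniform strong connectivity, and Yang *et al.* [9] reached the rate $O(1/t)$ for discounted rewards on a fixed directed graph. In distributed averaging, Liang *et al.* [10] dispensed with out-degrees, and Olshevsky *et al.* [11] allowed growing gaps between messages. All these results require messages to keep flowing forever.

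A separate literature treats actions as signals, an idea familiar from decentralized control [12] and multiplayer bandits [13]. Chang and Lu [14] use it when private rewards share a common mean, and Xu *et al.* [15] study related information patterns in tabular episodic problems. Sokota *et al.* [16] and Wu *et al.* [17] send messages through a Markov decision process (MDP). Closest to our mechanism, Chen and Gündüz [18] embed a message while preserving a given policy, as in perfectly secure steganography [19]. We borrow this principle. In our problem, however, the message is a moving critic, the policies are changing and private, and signaling alters the data from which the critic is learned.

The main contributions are as follows.

1) We obtain the guarantees of [7] with no recurrent connectivity, weight matrices, or out-degrees (Theorem 1). One algorithm is exactly on-policy and only needs one agent to reach the others once. A second sends no messages, and its deviation from the policy can vanish.
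2) We characterize when these guarantees are attainable (Theorem 2): either the union graph is weakly connected, or the permitted deviations are not square summable. By comparison, a method whose actions at a fixed policy are independent of the rewards needs at least a strongly connected union graph.
3) We prove matching upper and lower bounds on the distance from the centralized critic (Theorem 3). In particular, policy evaluation at the rate $O(1/t)$ needs no graph.

These results rely on the joint action being observed. This is assumed in [3] and [7], but not in, for example, [4] and [9]. Our rates concern the critic, and the actor guarantee is asymptotic, as in [7].

Section II gives preliminaries and Section III formulates the problem. Section IV presents the algorithms, which are analyzed in Section V. Section VI works through an example, and Section VII concludes.

Throughout, $e_k$ is a unit coordinate vector, and $\operatorname{sgn}$ acts coordinatewise with $\operatorname{sgn}0=0$. The clipping of $x$ to $[-M,M]$ is $[x]_M$. The letter $C$ denotes deterministic constants that do not depend on time.

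## II. Preliminaries

### A. Preliminaries on Graph Theory

Let $\mathcal G_t=(\mathcal N,\mathcal E_t)$ be a deterministic sequence of directed graphs on $\mathcal N=\{1,\dots,N\}$, where $N\ge2$. An edge $(j,i)\in\mathcal E_t$ lets $j$ send a real vector to $i$ at step $t$. The *union graph* $\mathcal G_\infty=(\mathcal N,\bigcup_t\mathcal E_t)$ is *weakly connected* if it is connected when directions are ignored.

Agent $j$ *reaches* $i$ if some directed path from $j$ to $i$ has edges that appear at increasing times. Under either graph assumption of [7], every agent reaches every other.

### B. Preliminaries on Average-Reward TD Learning

Consider a finite MDP with kernel $P$ and policy $\pi_\theta$. Write $x=(s,a)$, $X_t=(s_t,a_t)$, and $P^\theta(x,x')=P(s'|s,a)\pi_\theta(s',a')$. Let $d_\theta$ be the stationary state distribution, and let $D_\theta(x)=d_\theta(s)\pi_\theta(s,a)$, also viewed as a diagonal matrix. The stationary mean of a function $f_\theta(x,x')$ is
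$$\bar f_\theta=\sum_{x,x'}D_\theta(x)P^\theta(x,x')f_\theta(x,x').$$

Action values are approximated by $\phi(x)^\top w$ with $w\in\mathbb R^K$. The matrix $\Phi$ has rows $\phi(x)^\top$, and $\phi_t=\phi(X_t)$. Stack the average-reward estimate and the weights as $z=(\mu,w)\in\mathbb R^{\bar K}$, where $\bar K=K+1$. The TD direction for a reward $r_{t+1}$ is $B_tz+r_{t+1}b_t$, with
$$B_t=\begin{pmatrix}-1&0\\-\phi_t&\phi_t(\phi_{t+1}-\phi_t)^\top\end{pmatrix},\qquad b_t=\begin{pmatrix}1\\ \phi_t\end{pmatrix}.\tag{1}$$

## III. Problem Setup

We use the model of [3] and [7]. The joint action is $a=(a^1,\dots,a^N)$, and $\pi_\theta(s,a)=\prod_i\pi^i_{\theta^i}(s,a^i)$ with $\theta\in\Theta=\prod_i\Theta^i$. All agents observe $X_t$. Only agent $i$ observes $r^i_{t+1}$, whose conditional mean is $R^i(X_t)$. Given the past and the agents' randomness, the law of the next state and rewards depends only on $X_t$. All initial values are deterministic.

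*Assumption 1:* The state and action sets are finite, and $|\mathcal A^i|\ge2$. Each $\Theta^i$ is compact and convex. Each $\pi^i_{\theta^i}$ is positive and continuously differentiable in $\theta^i$. Each $P^\theta$ is irreducible and aperiodic.

*Assumption 2:* The rewards are uniformly bounded.

*Assumption 3:* The matrix $\Phi$ has full column rank, and $\mathbf 1$ is not in its range.

*Assumption 4:* The actor and critic stepsizes $\alpha_t,\beta_t>0$ satisfy $\sum_t\alpha_t=\sum_t\beta_t=\infty$, $\sum_t\beta_t^2<\infty$, $\alpha_t=o(\beta_t)$, and $\beta_{t+1}/\beta_t\to1$.

These are Assumptions 1 and 4–6 of [7], with two additions. Every agent has a choice of actions, and $\Theta^i$ is convex so that the Euclidean projection $\Gamma^i$ onto it is well defined.

Put $\bar R=N^{-1}\sum_iR^i$, and define $\bar r_t$ likewise. The team objective is $J(\theta)=\sum_xD_\theta(x)\bar R(x)$, and the target critic $w_\theta$ solves
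$$\Phi^\top D_\theta\big(\bar R-J(\theta)\mathbf 1+P^\theta\Phi w_\theta-\Phi w_\theta\big)=0.$$
A central observer of all the rewards would compute $z^{\rm cen}_t=(\mu_t^{\rm cen},w_t^{\rm cen})$ by
$$z^{\rm cen}_{t+1}=z^{\rm cen}_t+\beta_t(B_tz^{\rm cen}_t+\bar r_{t+1}b_t).\tag{2}$$

The actor uses the score $\psi^i_\theta(x)=\nabla_{\theta^i}\log\pi^i_{\theta^i}(s,a^i)$ and the advantage
$$A^i_\theta(x;w)=\Big(\phi(x)-\sum_{a'\in\mathcal A^i}\pi^i_{\theta^i}(s,a')\phi(s,a',a^{-i})\Big)^{\!\top}w.$$
Let $H_\theta(x)$ stack the vectors $A^i_\theta(x;w_\theta)\psi^i_\theta(x)$, and let $h(\theta)$ be its stationary mean. The limiting actor dynamics [7, Eq. (24)] are
$$\dot\theta=\hat\Gamma(h(\theta)),\tag{3}$$
where $\hat\Gamma$ projects onto the tangent cone of $\Theta$ at $\theta$.

*Definition 1:* In a *protocol*, each agent has an independent source of randomness. Its actions, messages, and estimates are functions of this source, its own rewards, the observed states and joint actions, and the messages it has received.

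Let $\mathcal H_t$ be generated by $X_{0:t}$, $s_{t+1}$, $\theta_{0:t}$, and all agents' rewards through time $t+1$. A protocol is *$\{\epsilon_t\}$-on-policy* if, for every reward model and every $t$,
$$\big\|\mathbb P(a_{t+1}=\cdot\mid\mathcal H_t)-\pi_{\theta_t}(s_{t+1},\cdot)\big\|_{\rm TV}\le\epsilon_t\quad\text{a.s.}\tag{4}$$
It is *exactly on-policy* if the left side is zero.

We say that the actor is *off* when $\theta_t$ is held fixed.

*Definition 2:* A protocol is *convergent* if the following hold almost surely.

- **(C1)** For every $i$, $\mu^i_t-J(\theta_t)\to0$ and $w^i_t-w_{\theta_t}\to0$, whether the actor is on or off.
- **(C2)** With the actor on, interpolate $\theta_t$ linearly at the times $\sum_{\tau<t}\alpha_\tau$. The time shifts of this path are relatively compact for locally uniform convergence, and every limit as the shift tends to infinity solves (3).

By the Kushner–Clark argument [20], (C2) gives convergence to an asymptotically stable set of (3) whenever $\theta_t$ returns infinitely often to a compact subset of its domain of attraction. We read the actor statements of [7] in this sense, since they invoke that argument and leave the recurrence condition implicit.

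## IV. Distributed AC Algorithms

Fix public surjective labels $\ell^i:\mathcal A^i\to\{-1,1\}$, and let $\bar\ell^i_\theta(s)$ be the mean label under $\pi^i_{\theta^i}(s,\cdot)$. For $|m|\le1$, define the tilted policy
$$\pi^i_{\theta^i}[m](s,a^i)=\pi^i_{\theta^i}(s,a^i)\Big(1+\frac m2\big(\ell^i(a^i)-\bar\ell^i_\theta(s)\big)\Big).\tag{5}$$
This is a positive probability vector, affine in $m$, within total variation distance $|m|/4$ of the policy. Its mean label is
$$\bar\ell^i_\theta(s)+m\,g^i_\theta(s),\qquad g^i_\theta(s)=\tfrac12\big(1-\bar\ell^i_\theta(s)^2\big)\ge g_{\min}>0.\tag{6}$$

Agent $i$ trains a private critic $z^i_t$ on its own rewards. All agents maintain a copy $\hat z^i_t$, starting from zero, which moves according to the labels of agent $i$'s actions. Agent $i$ steers this copy toward $z^i_t$ by tilting its policy.

Both algorithms use the following recursion. They differ in the amplitudes $\epsilon_t$, the copy stepsizes $\eta_t$, the *carriers* $c^i_t\in\{0,\pm e_1,\dots,\pm e_{\bar K}\}$, and the times $T_t\le t$.
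$$\sigma^i_t=\operatorname{sgn}(z^i_{T_t}-\hat z^i_{T_t}),\qquad a^i_{t+1}\sim\pi^i_{\theta^i_t}\big[\epsilon_t\langle c^i_t,\sigma^i_t\rangle\big](s_{t+1},\cdot),\tag{7a}$$
$$z^i_{t+1}=z^i_t+\beta_t(B_tz^i_t+r^i_{t+1}b_t),\tag{7b}$$
$$\hat z^j_{t+1}=\hat z^j_t+\eta_t\,\ell^j(a^j_{t+1})\,c^j_t\quad(j\in\mathcal N),\tag{7c}$$
$$(\mu^i_t,w^i_t)=N^{-1}\textstyle\sum_j\hat z^j_t,\tag{7d}$$
$$\theta^i_{t+1}=\Gamma^i\Big(\theta^i_t+\alpha_t\big[A^i_{\theta_t}(X_t;w^i_t)\big]_{M_t}\psi^i_{\theta_t}(X_t)\Big).\tag{7e}$$
The draws in (7a) use fresh private randomness. The clipping level is $M_t=\log(e+\min\{\beta_t,\eta_t\epsilon_t\}/\alpha_t)$, and clipping will be active only finitely often. By linearity, $N^{-1}\sum_iz^i_t$ obeys (2), and we identify it with $z^{\rm cen}_t$.

### A. Distributed AC Algorithm for Graphs That Connect Once

> **Algorithm 1.** Use (7) with $\epsilon_t=1$, $\eta_t=\beta_t$, and $T_t=t$.
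>
> 1. Agent 1 draws a uniform *seed* in $[0,1]$. Its digits encode independent carriers $c^j_t$, each uniform on $\{\pm e_1,\dots,\pm e_{\bar K}\}$.
> 2. An agent holding the seed runs (7) and passes the seed and the current copies to its out-neighbors.
> 3. An agent without the seed samples from its untilted policy, runs (7b), and keeps $\theta^i_t$ fixed.

*Remark 1:* Each agent uses only the first message it receives. It never needs another agent's policy, because the carrier cancels the unknown offset $\bar\ell^j_\theta$ in (6) on average. The seed does exploit the convention, shared with [7], that messages are real numbers. The next algorithm needs no such convention.

### B. Distributed AC Algorithm for Arbitrary Graphs

Let $n_t$ be the number of visits to the initial state $s_0$ at times $1,\dots,t$, modulo $4N\bar K$. A *frame* starts at time $t$ if $s_t=s_0$ and $n_t=0$. Enumerate the agent–coordinate pairs by $l(i,k)\in\{0,\dots,N\bar K-1\}$.

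> **Algorithm 2.** Send no messages. Use (7) with
> $$c^i_t=\begin{cases}e_k,&s_{t+1}=s_0,\ n_{t+1}=4l(i,k)+1,\\-e_k,&s_{t+1}=s_0,\ n_{t+1}=4l(i,k)+3,\\0,&\text{otherwise.}\end{cases}$$
> Let $T_t$ be the largest $\tau<t$ such that a frame starts at $\tau+1$, or zero if there is none.

Each pair $(i,k)$ thus owns four consecutive visits to $s_0$: untilted, tilted, untilted, and oppositely tilted. The untilted visits are there because the TD direction depends on two consecutive actions.

*Assumption 5:* The amplitudes $\epsilon_t\in(0,1]$ are nonincreasing, $\eta_t>0$, and the following hold.

1) $\epsilon_{t+1}/\epsilon_t\to1$, $\eta_{t+1}/\eta_t\to1$, $\sum_t\eta_t^2<\infty$, and $\alpha_t=o(\eta_t\epsilon_t)$.
2) Either $\eta_t$ is nonincreasing or $\eta_{t+1}-\eta_t=o(\eta_t\epsilon_t)$.
3) Either $\epsilon_t\to0$ or $\alpha_{t+1}/\alpha_t\to1$.

This does not restrict $\alpha_t$ and $\beta_t$ beyond Assumption 4. Take $\eta_t=\beta_t$, and let $\epsilon_t$ decrease to zero so slowly that $\epsilon_{t+1}/\epsilon_t\to1$ and $\alpha_t/\beta_t+|\beta_{t+1}/\beta_t-1|=o(\epsilon_t)$.

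*Remark 2:* Update (7c) is a form of delta modulation, and the opposite tilts resemble Manchester coding. Public copies of private iterates are also used in compressed gossip [21].

## V. Theoretical Results

Let $\mathcal F_t$ be generated by $X_{0:t}$, the rewards through time $t$, and the carriers with index less than $t$. All iterates with index $t$ are $\mathcal F_t$-measurable. For Algorithm 1, suppose that agent 1 reaches every agent, so that all hold the seed from a deterministic time $t_0$ onward. For Algorithm 2, impose Assumption 5 and put $t_0=0$.

Let $\Delta_t=\alpha_tM_t$ when the actor is on and $\Delta_t=0$ when it is off. Then $\|\theta_{t+1}-\theta_t\|\le C\Delta_t$, $M_t\to\infty$, and $\Delta_t=o(\min\{\beta_t,\eta_t\epsilon_t\})$. Define
$$\kappa_t=\Delta_t+\epsilon_t-\epsilon_{t+1}=o(\epsilon_t),\qquad \delta_t=\beta_t+\kappa_t+\frac{\Delta_t}{\beta_t}+\Big|\frac{\beta_{t+1}}{\beta_t}-1\Big|\to0.$$
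A sequence is a *residual* if, for $t\ge t_0$, it has the form
$$u_t-u_{t+1}+\xi_{t+1}+\rho_{t+1},\tag{8}$$
where $u_t$ is adapted, $\xi_{t+1}$ is a martingale difference, $\|u_t\|,\|\xi_{t+1}\|\le C$, and $\|\rho_{t+1}\|\le C\kappa_t$. Such decompositions come from the Poisson equation method [22]. The standard facts (F1)–(F5) used below are stated in the Appendix.

### A. Convergence of Algorithms 1 and 2

Let $\bar B_\theta$ and $\bar b^i_\theta$ be the stationary means of $B_t$ and $R^i(X_t)b_t$. The first lemma is a uniform version of an argument in [23].

*Lemma 1:* There are an inner product $\langle\cdot,\cdot\rangle_*$ and $\lambda>0$ such that $\langle z,\bar B_\theta z\rangle_*\le-\lambda\|z\|_*^2$ for all $z$ and $\theta$. The vectors $z^i_\theta=-\bar B_\theta^{-1}\bar b^i_\theta$ are Lipschitz in $\theta$, and their average is $(J(\theta),w_\theta)$.

*Proof:* By stationarity,
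$$v^\top\Phi^\top D_\theta(I-P^\theta)\Phi v=\tfrac12\sum_{x,x'}D_\theta(x)P^\theta(x,x')\big(\phi(x)^\top v-\phi(x')^\top v\big)^2.$$
For $v\ne0$, the vector $\Phi v$ is nonconstant. By irreducibility and compactness, the right side is at least $2\lambda_0\|v\|^2$ for some $\lambda_0>0$. With $\|(\mu,v)\|_*^2=L\mu^2+\|v\|^2$ and $L$ large,
$$\langle z,\bar B_\theta z\rangle_*\le-L\mu^2+C|\mu|\|v\|-2\lambda_0\|v\|^2\le-\tfrac L2\mu^2-\lambda_0\|v\|^2.$$
Lipschitz continuity follows from (F1). Averaging the equations $\bar B_\theta z^i_\theta+\bar b^i_\theta=0$ gives the equations defining $J(\theta)$ and $w_\theta$. ∎

The next lemma shows that signaling moves each copy in the intended direction while leaving the mean TD direction unchanged.

*Lemma 2:* Algorithm 1 is exactly on-policy, and Algorithm 2 is $\{\epsilon_t\}$-on-policy. Both have the following properties.

1) If $f_\theta(x,x')$ is Lipschitz in $\theta$, then $f_{\theta_t}(X_t,X_{t+1})-\bar f_{\theta_t}$ is a residual.
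2) There are $\gamma>0$ and adapted $\gamma^i_t\in[\gamma,1]$ such that $\ell^i(a^i_{t+1})c^i_t-\epsilon_t\gamma^i_t\sigma^i_t$ is a residual.
3) $\mathbb P(t-T_t\ge n)\le Ce^{-n/C}$ for all $t$ and $n$.

*Proof for Algorithm 1:* Given $\mathcal F_t$, $s_{t+1}$, and the new rewards, the carriers $c^i_t$ are independent and have mean zero. The law of $a^i_{t+1}$ is affine in $c^i_t$. Averaging over the carriers therefore gives the joint law $\pi_{\theta_t}(s_{t+1},\cdot)$.

Since $\mathbb E[c^i_t(c^i_t)^\top]=I/\bar K$, (6) gives 2) with $\gamma^i_t=\mathbb E[g^i_{\theta_t}(s_{t+1})|\mathcal F_t]/\bar K$ and a pure martingale residual. Property 3) is trivial.

For 1), let $\hat f_\theta$ be the Poisson solution in (F1). Then (8) holds with
$$u_t=\hat f_{\theta_t}(X_t),\qquad \xi_{t+1}=f_{\theta_t}(X_t,X_{t+1})-\bar f_{\theta_t}+\hat f_{\theta_t}(X_{t+1})-u_t,$$
and $\rho_{t+1}=u_{t+1}-\hat f_{\theta_t}(X_{t+1})$.

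*Proof for Algorithm 2:* At most one agent tilts at any step, so (4) holds.

Put $Y_t=(X_t,n_t)$ and $\chi_t=(\theta_t,\epsilon_t,\sigma_t)$, where $\sigma_t$ collects all the signs. Given $\mathcal F_t$, the law of $Y_{t+1}$ is $Q_{\chi_t}(Y_t,\cdot)$, where $Q_\chi$ is the kernel obtained by freezing $\chi=(\theta,\epsilon,\sigma)$.

Tilted policies are positive, so the support of $Q_\chi$ does not depend on $\chi$. The kernel is irreducible: every $(s_0,a,n)$ is reachable, and every $x$ is reachable from some $(s_0,a)$ without another visit to $s_0$. Its positive entries are bounded below by compactness. Hence, whatever the past, a frame starts within a fixed number of steps with probability bounded below. This proves 3).

We next compute stationary means under $Q_\chi$. Consider an excursion from $s_0$ back to $s_0$ whose initial action has law $p$ and whose final action has law $p'$. The expected sum of $f_\theta(X_\tau,X_{\tau+1})$ over its transitions is a bilinear form $\Psi(p,p')$. Take $p=\pi_\theta(s_0,\cdot)$. The four visits owned by one pair have action laws $p,\ p+v,\ p,\ p-v$ for some signed vector $v$, and the next visit has law $p$. Their excursions contribute
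$$\Psi(p,p+v)+\Psi(p+v,p)+\Psi(p,p-v)+\Psi(p-v,p)=4\Psi(p,p).$$
The expected sum over a frame is therefore unaffected by the tilts. Taking $f=1$ shows that the expected frame length remains $4N\bar K/d_\theta(s_0)$. By (F1), the stationary mean of $f_\theta$ under $Q_\chi$ is exactly $\bar f_\theta$.

By (6), the expected sum of $\ell^i(a^i_{\tau+1})c^i_\tau$ over a frame is $2\epsilon g^i_\theta(s_0)\sigma^i$. Its stationary mean is thus $\epsilon\gamma^i\sigma^i$, where $\gamma^i=g^i_\theta(s_0)d_\theta(s_0)/(2N\bar K)$.

It remains to let $\chi$ vary. Let $F$ be either of these two functions of $(Y_t,Y_{t+1})$, with stationary mean $\bar F_\chi$. Normalize its Poisson solution by
$$\sum_a\pi_\theta(s_0,a)\hat F_\chi(s_0,a,0)=0.\tag{9}$$
For each of the finitely many $\sigma$, this solution is Lipschitz in $(\theta,\epsilon)\in\Theta\times[0,1]$. Put $\chi'_t=(\theta_t,\epsilon_t,\sigma_{t+1})$. We claim that
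$$\mathbb E\big[\hat F_{\chi'_t}(Y_{t+1})-\hat F_{\chi_t}(Y_{t+1})\mid\mathcal F_t,s_{t+1}\big]=0.$$
If no frame starts at $t+1$, then $\chi'_t=\chi_t$. Otherwise, $\sigma_{t+1}$ is determined by $\mathcal F_t$ and $a_{t+1}$ is untilted, so both terms have mean zero by (9).

Consequently, (8) holds with
$$u_t=\hat F_{\chi_t}(Y_t),\qquad \xi_{t+1}=F(Y_t,Y_{t+1})-\bar F_{\chi_t}+\hat F_{\chi'_t}(Y_{t+1})-u_t,$$
and $\rho_{t+1}=u_{t+1}-\hat F_{\chi'_t}(Y_{t+1})$. This proves 1) and 2). ∎

*Lemma 3:* Fix an agent, omit its index, and let $y_t=z_t-z_{\theta_t}$. Then $y_t\to0$ a.s. Moreover, there is an adapted sequence $\tilde z_t$ with $\|\tilde z_t-z_t\|\le C\beta_t(1+\|y_t\|)$ and
$$\tilde z_{t+1}-\tilde z_t=\beta_t(\bar B_{\theta_t}y_t+\xi'_{t+1}+\rho'_{t+1}),\qquad t\ge t_0.\tag{10}$$
Here $\xi'_{t+1}$ is a martingale difference, $\|\xi'_{t+1}\|\le C(1+\|y_t\|)$, and $\|\rho'_{t+1}\|\le C\delta_t(1+\|y_t\|)$. For each integer $q\ge1$ and all large $t$, the vector $\tilde y_t=\tilde z_t-z_{\theta_t}$ satisfies
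$$\mathbb E\|\tilde y_{t+1}\|_*^{2q}\le(1-q\lambda\beta_t)\mathbb E\|\tilde y_t\|_*^{2q}+C_q\beta_t(\beta_t+\delta_t^2)^q.\tag{11}$$

*Proof:* Split the TD direction as
$$\bar B_{\theta_t}y_t+(B_t-\bar B_{\theta_t})y_t+(B_tz_{\theta_t}+r_{t+1}b_t).$$
Both expressions in parentheses are residuals by Lemma 2, since the reward noise is a bounded martingale difference. Let $U_t$ and $u_t$ be their respective telescoping parts. Set $p_t=U_ty_t+u_t$ and $\tilde z_t=z_t+\beta_tp_t$. We have
$$(U_t-U_{t+1})y_t+u_t-u_{t+1}=p_t-p_{t+1}+U_{t+1}(y_{t+1}-y_t).$$
In $\tilde z_{t+1}-\tilde z_t$, the terms in $p$ cancel except for $(\beta_{t+1}-\beta_t)p_{t+1}$. Since $\|y_{t+1}-y_t\|\le C\beta_t(1+\|y_t\|)$, this proves (10).

For large $t$, the quantities $1+\|y_t\|$ and $1+\|\tilde y_t\|$ are comparable. Also, $\|z_{\theta_{t+1}}-z_{\theta_t}\|\le C\beta_t\delta_t$. Hence
$$\tilde y_{t+1}=\tilde y_t+\beta_t(\bar B_{\theta_t}\tilde y_t+\xi'_{t+1}+\rho''_{t+1}),\qquad\|\rho''_{t+1}\|\le C\delta_t(1+\|\tilde y_t\|).$$
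For $\nu\in(0,1)$, the function $V(y)=(\|y\|_*-\nu)_+^2$ has a Lipschitz gradient. When $\|\tilde y_t\|_*>\nu$ and $t$ is large, $\|\rho''_{t+1}\|_*\le\lambda\|\tilde y_t\|_*/2$. Lemma 1 then gives
$$\mathbb E[V(\tilde y_{t+1})|\mathcal F_t]\le(1-\lambda\beta_t+C\beta_t^2)V(\tilde y_t)+C\beta_t^2.$$
By (F2), $V(\tilde y_t)\to0$ a.s. Since $\nu$ is arbitrary, $y_t\to0$ a.s.

For (11), write $x=\|\tilde y_t\|_*$. A second-order Taylor expansion bounds $\mathbb E[\|\tilde y_{t+1}\|_*^{2q}|\mathcal F_t]$ by
$$(1-2q\lambda\beta_t)x^{2q}+C_q\beta_t\big(\delta_tx^{2q-1}+\beta_tx^{2q-2}+\delta_tx^{2q}+\beta_t^{2q-1}\big).$$
Apply Young's inequality to the first two error terms, and use $\delta_t\to0$. ∎

*Lemma 4:* Let $x_{t+1}=x_t+\eta_t(\epsilon_t\gamma_t\sigma_t+\zeta_{t+1})$ be a scalar recursion, where $\zeta$ is a residual and $\gamma_t\in[\gamma,1]$. Suppose that, almost surely,
$$x^*_{t+1}-x^*_t=o(\eta_t\epsilon_t),\qquad \sigma_t=\operatorname{sgn}(x^*_t-x_t+o(1)).$$
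Then $x_t-x^*_t\to0$ a.s.

*Proof:* By (8), the increment of $x_t+\eta_tu_t$ is
$$\eta_t\epsilon_t\gamma_t\sigma_t+\eta_t\xi_{t+1}+\eta_t\rho_{t+1}+(\eta_{t+1}-\eta_t)u_{t+1}.$$
The second term forms an a.s. convergent series, and the third is $o(\eta_t\epsilon_t)$. The fourth is either absolutely summable or $o(\eta_t\epsilon_t)$. Let $S_t\to0$ be the tail, from index $t$, of the convergent series among these. Then $v_t=x^*_t-x_t-\eta_tu_t-S_t$ satisfies
$$v_{t+1}=v_t-\eta_t\epsilon_t\big(\gamma_t\operatorname{sgn}(v_t+o(1))+o(1)\big).$$
Fix $\nu>0$. For large $t$, $|v_t|$ decreases by at least $\gamma\eta_t\epsilon_t/2$ whenever it exceeds $\nu$. The increments tend to zero and $\sum_t\eta_t\epsilon_t=\infty$, so $\limsup_t|v_t|\le\nu$. ∎

*Lemma 5:* For either algorithm, (C1) implies (C2).

*Proof:* By (C1), $w^i_t$ is a.s. bounded, so clipping eventually stops. Thus $\theta_{t+1}=\Gamma(\theta_t+\alpha_tG_t)$ with $G_t=H_{\theta_t}(X_t)+o(1)$. Put $\zeta_t=H_{\theta_t}(X_t)-h(\theta_t)$. We first show that, for each $S>0$,
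$$\sup\Big\{\Big\|\sum_{\tau=t}^{t'}\alpha_\tau\zeta_\tau\Big\|:\sum_{\tau=t}^{t'}\alpha_\tau\le S\Big\}\to0\quad\text{a.s.}\tag{12}$$
By uniform approximation, we may assume that $H_\theta$ is Lipschitz in $\theta$. If $\alpha_{t+1}/\alpha_t\to1$, then (12) follows from Lemma 2 and summation by parts.

In all remaining cases, the law of $X_{t+1}$ given $\mathcal F_t$ is uniformly within $o(1)$ of $P^{\theta_t}(X_t,\cdot)$. The kernels $P^\theta$ mix at a uniform geometric rate, and $\Delta_t\to0$. For fixed $L$, it follows that
$$\|\mathbb E[\zeta_\tau|\mathcal F_{\tau-L}]\|\le Ce^{-L/C}+o(1).$$
The difference $\zeta_\tau-\mathbb E[\zeta_\tau|\mathcal F_{\tau-L}]$ is a sum of $L$ bounded martingale difference sequences. Each yields a convergent series after multiplication by $\alpha_\tau$. The upper limit in (12) is therefore at most $CSe^{-L/C}$, and we let $L\to\infty$.

Now put $\mathsf n_t=G_t-(\theta_{t+1}-\theta_t)/\alpha_t$. This sequence is bounded, and $\langle\mathsf n_t,\vartheta-\theta_{t+1}\rangle\le0$ for all $\vartheta\in\Theta$. The interpolated path is Lipschitz, so its shifts are relatively compact.

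Along a convergent sequence of shifts, pass to a weak local $L^2$ limit $\mathsf n$ of the piecewise constant interpolations of $\mathsf n_t$. By (12), the limit path satisfies $\dot\theta=h(\theta)-\mathsf n$, with $\mathsf n$ in the normal cone at $\theta$ almost everywhere. At a point of differentiability, both $\dot\theta$ and $-\dot\theta$ lie in the tangent cone, so $\dot\theta\perp\mathsf n$. Hence $\dot\theta$ is the projection of $h(\theta)$ onto that cone. ∎

**Theorem 1:** Let Assumptions 1–4 hold.

1) If agent 1 reaches every agent, then Algorithm 1 is exactly on-policy and convergent.
2) Under Assumption 5, Algorithm 2 is $\{\epsilon_t\}$-on-policy and convergent on every graph sequence. With the actor off, the expected cost of signaling is bounded over the whole run:
$$\sup_T\Big|\mathbb E\sum_{t<T}\bar r_{t+1}-TJ(\theta)\Big|<\infty.$$

*Proof:* Since $\eta_{t+1}/\eta_t\to1$, we have $\eta_{t-n}\le C_\nu e^{\nu n}\eta_t$ for every $\nu>0$. Property 3) of Lemma 2 gives
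$$\Big\|\sum_{\tau=T_t}^t\eta_\tau\Big\|_{L^2}\le\sum_{n=0}^t\eta_{t-n}\,\mathbb P(t-T_t\ge n)^{1/2}\le C\eta_t.\tag{13}$$
As $\sum_t\eta_t^2<\infty$, the random sum on the left tends to zero a.s. Also, $T_t\to\infty$ a.s. By Lemma 3 and $\Delta_t=O(\eta_t)$,
$$z^i_{T_t}-\hat z^i_{T_t}=z^i_{\theta_t}-\hat z^i_t+o(1).$$
By property 2) of Lemma 2, we can apply Lemma 4 to each coordinate of $\hat z^i_t$, with target $z^i_{\theta_t}$. Thus $\hat z^i_t-z^i_{\theta_t}\to0$ a.s. Averaging over $i$ gives (C1), and Lemma 5 gives (C2).

For the last claim, apply property 1) to $f(x,x')=\bar R(x)$ and sum (8). With the actor off, $\sum_t\kappa_t\le1$. ∎

### B. The Exact Connectivity Condition

We first remove the need for one agent to reach all the others. The reason this is possible is that a seed sent along one edge supports signaling in both directions.

*Lemma 6:* Under Assumptions 1–4, there is a single exactly on-policy protocol that is convergent on every graph sequence with weakly connected union.

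*Proof:* Keep (7b) and (7e), with $\epsilon_t=1$ and $\eta_t=\beta_t$. Agent $i$ holds a vector $V^i_t=(V^{i,0}_t,\dots,V^{i,N-1}_t)$, defined below, whose blocks are $N\times(1+\bar K)$ arrays.

*Links.* A link $l=(j,i,o)$ consists of a sender $j$, a receiver $i\ne j$, and an owner $o\in\{i,j\}$. Every agent draws its own seed. For each link it owns, the seed encodes carriers $c^l_t$, uniform on the signed unit coordinate vectors of the space of $V^j_t$, and fair signs $p^l_t$. All these symbols are independent, and $\mathcal F_t$ now includes those with index less than $t$. Starting from zero, the owner computes
$$\hat V^l_{t+1}=\hat V^l_t+\beta_t\ell^j(a^j_{t+1})c^l_t,\qquad \Pi^l_{t+1}=\Pi^l_t+\ell^j(a^j_{t+1})p^l_t.$$
It sends its seed and these current values to its out-neighbors, who then continue the same recursions. Seeds are not forwarded.

Call a link *live* if $\mathcal G_\infty$ has an edge from its owner to its other endpoint. After a deterministic time $t_0$, both endpoints of every live link hold its seed.

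*Signaling.* Agent $j$ samples from (5) with
$$m^j_t=\frac1{4N}\sum_l\Big(p^l_t+\big\langle c^l_t,\operatorname{sgn}(V^j_t-\hat V^l_t)\big\rangle\Big),$$
summing over the links with sender $j$ whose seed it holds. There are fewer than $2N$ such links, so $|m^j_t|\le1$. These tilts have conditional mean zero, and different agents use disjoint fresh symbols. The protocol is therefore exactly on-policy, and property 1) of Lemma 2 and Lemmas 3 and 5 apply unchanged.

*Detecting live links.* Receiver $i$ *accepts* $l$ at time $t$ if it holds the seed and $\Pi^l_t>t^{2/3}$. On a live link, the increments of $\Pi^l_t$ have conditional mean at least $g_{\min}/(4N)$ after $t_0$. If the receiver holds the seed of a link that is not live, then the sender does not, and $\Pi^l_t$ is a martingale. By Azuma's inequality and the Borel–Cantelli lemma, the accepted links are eventually exactly the live ones, a.s.

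*Relaying.* Let $V^{i,0}_t$ have $i$th row $(1,z^i_t)$ and all other rows zero. Set
$$V^{i,n+1}_t=V^{i,n}_t+\sum_{l\text{ accepted by }i}\hat V^{l,n}_t.$$
Let $W_{ij}$ count the live links from $j$ to $i$. We claim that, almost surely,
$$\text{row }k\text{ of }V^{i,n}_t=[(I+W)^n]_{ik}\,(1,z^k_{\theta_t})+o(1).\tag{14}$$
For $n=0$, this is Lemma 3. On a live link, (6) shows that the conditional mean of $\ell^j(a^j_{t+1})c^l_t$ is $\operatorname{sgn}(V^j_t-\hat V^l_t)$ times a factor bounded away from zero. If (14) holds at level $n$, Lemma 4 therefore gives $\hat V^{l,n}_t-V^{j,n}_t\to0$. This proves (14) at level $n+1$.

An edge in either direction makes both $W_{ij}$ and $W_{ji}$ positive. By weak connectivity, all entries of $(I+W)^{N-1}$ are at least one. Agent $i$ divides each row of $V^{i,N-1}_t$ by the larger of its first entry and $1/2$, deletes that entry, and averages the rows to obtain $(\mu^i_t,w^i_t)$. Now (14) gives (C1), and Lemma 5 gives (C2). ∎

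For the converse, suppose that $\mathcal G_\infty$ is not weakly connected. Split the agents into nonempty sets $\mathcal I$ and $\mathcal I^c$ with no edge between them. Fix $i\in\mathcal I$, $j\in\mathcal I^c$, and $\theta$, and give zero rewards to every agent except $j$.

*Lemma 7:* For any $\{\epsilon_t\}$-on-policy protocol with the actor off, the following hold.

1) The law of $w^i_t$ given $(X_{0:t},r^j_{1:t})$ is a kernel $\mathsf K_t(X_{0:t},\cdot)$ that does not depend on the reward model of $j$.
2) Let $\mathbb P$ be the law of $(X_{0:t},r^j_{1:t},w^i_t)$. Define $\mathbb Q_\tau$ by following $\mathbb P$ through time $\tau$, drawing later actions exactly from $\pi_\theta$ in the same environment, and drawing $w^i_t$ from $\mathsf K_t$. Then
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_\tau)\le\frac4{\min_x\pi_\theta(x)}\sum_{n=\tau}^{t-1}\epsilon_n^2.\tag{15}$$

*Proof:* Let $\Omega$ collect the randomness of the agents in $\mathcal I$. Their actions and estimates are functions of $\Omega$ and the observed trajectory.

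For a fixed trajectory $\mathbf x$, the event $\{X_{0:t}=\mathbf x\}$ is the intersection of two independent events. The first, $E_{\mathbf x}$, depends only on $\Omega$ and says that these agents, when fed $\mathbf x$, choose their actions in $\mathbf x$. The second depends only on the randomness of the environment and the other agents, which also determines the rewards along $\mathbf x$.

Given the trajectory and the rewards, $\Omega$ thus has its original law conditioned on $E_{\mathbf x}$. This proves 1), with $\mathsf K_t$ chosen arbitrarily when $E_{\mathbf x}$ is null.

In the chain rule for relative entropy, only the action kernels after time $\tau$ contribute. Each is bounded using (4) and $\mathrm{KL}(p\|p')\le\sum_a(p_a-p'_a)^2/p'_a$. This proves 2). ∎

The quadratic cost in (15) is the mechanism behind the square-root law of covert communication [24].

Call $\{\epsilon_t\}$ *regular* if it is identically zero, or if it lies in $(0,1]$, is nonincreasing, and satisfies $\epsilon_{t+1}/\epsilon_t\to1$.

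**Theorem 2:** Let Assumptions 1–3 hold, and let $\{\epsilon_t\}$ be regular. There exists an $\{\epsilon_t\}$-on-policy protocol, with stepsizes satisfying Assumption 4, that is convergent for all bounded reward models if and only if
$$\mathcal G_\infty\text{ is weakly connected}\qquad\text{or}\qquad\sum_t\epsilon_t^2=\infty.$$
Sufficiency needs no knowledge of the graphs. Necessity holds even for convergence of the critic in probability at one fixed policy, and even if the graphs and the transition kernel are known.

*Proof:* Lemma 6 covers weak connectivity. If $\sum_t\epsilon_t^2=\infty$, put $S_t=2+\sum_{\tau\le t}\epsilon_\tau^2$ and
$$\beta_t=\eta_t=\frac{\epsilon_t}{S_t},\qquad\alpha_t=\frac{\epsilon_t^2}{S_t\log S_t}.$$
Integral comparison gives $\sum_t\beta_t^2<\infty$ and $\sum_t\alpha_t=\infty$. The three sequences are nonincreasing, their successive ratios tend to one, and $\alpha_t=o(\eta_t\epsilon_t)$. Assumptions 4 and 5 hold, so Theorem 1 applies to Algorithm 2.

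Suppose that both conditions fail, and use the setting of Lemma 7. Fix a nonzero $v\in\mathbb R^K$. For $U\in[0,1]$, let
$$r^j_{t+1}=UN\,[(I-P^\theta)\Phi v](X_t).$$
Then $J(\theta)=0$ and $w_\theta=Uv$. By (15), $\mathrm{KL}(\mathbb P\|\mathbb Q_0)\le C_0$ uniformly in $t$ and $U$. The law of $w^i_t$ under $\mathbb Q_0$ does not depend on $U$.

Choose $n$ values of $U$, with $\log n\ge2(C_0+\log2)$, and disjoint balls around the corresponding points $Uv$. For one of these values, the event that $w^i_t$ lies in its ball has $\mathbb Q_0$-probability at most $1/n$ for infinitely many $t$. By (F4), its probability under that reward model is at most $1/2$ at those times. Hence $w^i_t$ does not converge to $w_\theta$ in probability. ∎

### C. Distance From the Centralized Critic

*Assumption 6:* Let $\beta_t=\eta_t=\beta_0(t+1)^{-p_\beta}$ and $\epsilon_t=\epsilon_0(t+1)^{-p_\epsilon}$, where $\epsilon_0\in(0,1]$, $1/2<p_\beta\le1$, and $0\le p_\epsilon<p_\beta/2$. Either $p_\beta+p_\epsilon<1$ or $(p_\beta,p_\epsilon)=(1,0)$. If the actor is on, then $\alpha_t=\alpha_0(t+1)^{-p_\alpha}$ with $p_\beta+p_\epsilon<p_\alpha\le1$.

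**Theorem 3:** Let Assumptions 1–3 and 6 hold.

1) On every graph sequence, Algorithm 2 satisfies
$$\mathbb E\|w^i_t-w^{\rm cen}_t\|^2=O(\beta_t^2/\epsilon_t^2)=o(\beta_t).$$
The same holds for Algorithm 1, with $\epsilon_t=1$, if agent 1 reaches every agent.
2) With the actor off, these algorithms satisfy $\mathbb E\|w^i_t-w_\theta\|^2=O(\beta_t)$, provided that $p_\beta<1$ or $\lambda\beta_0>1$. In particular, the rate $O(1/t)$ is attained.
3) Suppose that $\mathcal G_\infty$ is not weakly connected and $\phi(x)\ne0$ for all $x$. There are a bounded reward model and an agent $i$ for which every $\{\epsilon_t\}$-on-policy protocol with the actor off satisfies
$$\liminf_t\ \frac{\epsilon_t^2}{\beta_t^2}\,\mathbb E\|w^i_t-w^{\rm cen}_t\|^2>0.$$

*Proof of 1):* Call a probability *negligible* if it decays faster than every power of $t$.

*Step 1: Moments.* Assumption 6 gives $\beta_t+\delta_t^2=O(t^{-\omega})$ for some $\omega>2p_\epsilon$. If $p_\beta=1$, also take $\omega<\lambda\beta_0$. Induction in (11) yields
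$$\mathbb E\|y_t\|^{2q}=O(t^{-q\omega})\quad\text{for every integer }q\ge1.\tag{16}$$
Thus $\delta_t=o(\epsilon_t)$, and $\mathbb P(\|y_t\|>\nu\epsilon_t)$ is negligible for each $\nu>0$.

*Step 2: The error recursion.* Fix an agent and a coordinate, and omit their indices, keeping $y_t$ as the full vector. Let $u_t$ come from property 2) of Lemma 2, and set $x_t=\tilde z_t-\hat z_t-\beta_tu_t$. This differs from $z_t-\hat z_t$ by $O(\beta_t)$ in every $L^q$. By (10),
$$x_{t+1}=x_t-\beta_t\epsilon_t\gamma_t\sigma_t+\beta_t\rho^*_{t+1}+Z_{t+1}-Z_t,\tag{17}$$
where $|\rho^*_{t+1}|\le C(\|y_t\|+\delta_t)$, and $Z$ is a martingale with $\|Z_{t+1}-Z_t\|_{L^q}\le C_q\beta_t$.

The effect of using an old sign is measured by
$$\Lambda_t=|x_{t+1}-(z_{T_t}-\hat z_{T_t})|\le C\sum_{\tau=T_t}^t\beta_\tau(1+\|y_\tau\|).$$
The argument for (13), with Hölder's inequality and (16), gives $\|\Lambda_t\|_{L^q}\le C_q\beta_t$.

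Fix a large $t$, and define
$$\mathcal D_\tau=\frac\gamma2\sum_{n=\tau}^{t-1}\beta_n\epsilon_n,\qquad\mathcal M_\tau=\max_{\tau\le n<t}\big(\Lambda_n+|Z_t-Z_{n+1}|\big).$$
For $q\ge2$, (F3) and $\max_n\Lambda_n^q\le\sum_n\Lambda_n^q$ give
$$\|\mathcal M_\tau\|_{L^q}\le C_q\Big(\sum_{n=\tau}^{t-1}\beta_n^2\Big)^{1/2}.\tag{18}$$

*Step 3: The last nonpositive sign.* There is $c_0>0$ with $\mathcal D_{\lceil t/2\rceil}\ge c_0$ for large $t$. Put $t_1=\lceil t^\iota\rceil$, with $\iota\in(0,1)$ so small that $\mathcal D_{t_1}-\sum_{n<t_1}\beta_n\to\infty$. Such a choice exists in both cases of Assumption 6. Let $E$ be the event that
$$\|y_{t_1}\|\le1,\qquad\mathcal M_{t_1-1}\le c_0,\qquad|\rho^*_{n+1}|\le\gamma\epsilon_n/2\quad(t_1\le n<t).$$
By Step 1 and (18), its complement has negligible probability.

Work on $E$. If $\sigma_n=1$ throughout $[t_1,t)$, then (17) gives
$$x_t\le C+\sum_{n<t_1}\beta_n-\mathcal D_{t_1}+c_0<0.$$
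Otherwise, let $\tau$ be the last index in this interval with $\sigma_\tau\le0$. Then $x_{\tau+1}\le\Lambda_\tau$, and (17) gives $x_t\le\mathcal M_\tau-\mathcal D_{\tau+1}$. This is nonpositive if $\tau<t/2$. Therefore
$$(x_t)_+\le\max_{t/2\le\tau<t}(\mathcal M_\tau-\mathcal D_{\tau+1})_+\quad\text{on }E.$$

*Step 4: Summation over scales.* Let $L=\lceil\epsilon_t^{-2}\rceil$. Divide these indices into block $0$, where $t-\tau\le2L$, and blocks $n\ge1$, where $2^nL<t-\tau\le2^{n+1}L$.

By (18), the maximum of $\mathcal M_\tau$ on block $n$ has $L^6$ norm at most $C\beta_t\sqrt{2^nL}$. For $n\ge1$, we have $\mathcal D_{\tau+1}\ge\gamma2^{n-1}L\beta_t\epsilon_t$ on that block. Since $(\mathcal M-\mathcal D)_+^2\le\mathcal M^6/\mathcal D^4$,
$$\mathbb E[(x_t)_+^2;E]\le C\beta_t^2L+C\sum_{n\ge1}\frac{\beta_t^2}{2^nL\epsilon_t^4}\le C\frac{\beta_t^2}{\epsilon_t^2}.$$
The negative part is symmetric. The contribution of $E^c$ is negligible by the Cauchy–Schwarz inequality, because $\|x_t\|_{L^4}=O(t)$. Summing over coordinates and averaging over agents proves 1).

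*Proof of 2):* With the actor off, $\delta_t=O(\beta_t)$. Under the stated condition, (16) holds with $\omega=p_\beta$. Combine this with 1).

*Proof of 3):* In the setting of Lemma 7, let the rewards of $j$ be independent of each other and of the transitions, and uniform on $[-1/2,1/2]$. Put $L=\lceil\epsilon_t^{-2}\rceil$ and $\tau=t-L$. Then $L=o(t)$, $L\beta_t\to0$, and $\mathrm{KL}(\mathbb P\|\mathbb Q_\tau)\le C$. Unrolling (2) gives
$$w^{\rm cen}_t=v+\sum_{n=\tau}^{t-1}G_nr^j_{n+1},\qquad G_n=\frac{\beta_n}N\big(\phi_n+O(L\beta_t)\big).$$
Here $v$ depends only on $(X_{0:t},r^j_{1:\tau})$, and the vectors $G_n$ depend only on $X_{0:t}$. For large $t$, some coordinate $k$, determined by $X_{0:t}$, satisfies $\sum_nG_{n,k}^2\ge L\beta_t^2/C$.

Under $\mathbb Q_\tau$, the last $L$ rewards are independent of $(X_{0:t},r^j_{1:\tau},w^i_t)$. By (F5),
$$\mathbb Q_\tau\big(\|w^i_t-w^{\rm cen}_t\|\le\nu\beta_t\sqrt L\big)\le C\nu.$$
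For a small fixed $\nu>0$, (F4) bounds the $\mathbb P$-probability of this event by $1/2$. The mean square distance is then at least $\nu^2\beta_t^2/(2\epsilon_t^2)$. ∎

## VI. Case Study

We illustrate the results with an example that can be solved exactly. There are two agents and one state. The actions are $a^i\in\{-1,1\}$, with $\pi^i_{\theta^i}(a^i)=(1+\theta^ia^i)/2$ and $|\theta^i|\le\vartheta<1$. The features are $\phi(a)=(a^1,a^2)^\top$, and the rewards are
$$r^1=a^2-\tfrac12a^1,\qquad r^2=a^1-\tfrac12a^2.$$
Then $J(\theta)=(\theta^1+\theta^2)/4$ and $w_\theta=(1/4,1/4)^\top$. For a critic $w$, the mean actor direction of agent $i$ is the $i$th coordinate of $w$.

Suppose that the only edge is $(1,2)$, present at time zero. A consensus method then leaves each agent with its private critic. The private TD fixed points are $(-1/2,1)^\top$ and $(1,-1/2)^\top$. Both actors are therefore driven toward $-\vartheta$, which gives the worst team return.

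In contrast, every solution of (3) reaches $(\vartheta,\vartheta)$ by time $8\vartheta$ and stays there. By (C2), Algorithm 1 converges almost surely to this team optimum while sampling exactly on-policy.

If the single edge is removed, Theorem 2 rules out an exactly on-policy protocol that works for all rewards. Algorithm 2 still reaches the optimum with $\epsilon_t=(t+1)^{-1/2}$ and the stepsizes in the proof of Theorem 2. No budget $\epsilon_t=(t+1)^{-p}$ with $p>1/2$ suffices for all rewards.

## VII. Conclusion

When joint actions are observed, distributed AC learning needs neither recurrent nor strong connectivity. Weak connectivity of the union graph is the exact requirement for on-policy protocols. Without it, the threshold is square summability of the permitted deviations.

We have not optimized the constants, and those of Algorithm 2 depend on the mean return time to $s_0$. Their best dependence on the problem size remains open, as does the corresponding characterization when actions are only partly observed.

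## Appendix: Standard Facts

**(F1) Finite Markov chains.** Let $Q$ be a finite irreducible kernel, and let $F(y,y')$ have stationary mean $\bar F$. The Poisson equation
$$\hat F(y)=\sum_{y'}Q(y,y')\big(F(y,y')-\bar F+\hat F(y')\big)$$
has a unique solution with mean zero under any prescribed probability vector. If $Q$, $F$, and that vector are Lipschitz on a compact parameter set, with $Q$ always irreducible, then $\bar F$ and $\hat F$ are Lipschitz too. Moreover, $\bar F$ equals the expected sum of $F$ over a regeneration cycle divided by the expected cycle length.

**(F2) Robbins–Siegmund lemma [25].** Suppose that $V_t\ge0$ is adapted and, for all large $t$,
$$\mathbb E[V_{t+1}|\mathcal F_t]\le(1-\lambda\beta_t+C\beta_t^2)V_t+C\beta_t^2.$$
If $\lambda>0$, $\sum_t\beta_t=\infty$, and $\sum_t\beta_t^2<\infty$, then $V_t\to0$ a.s.

**(F3) Burkholder and Doob inequalities.** For a martingale $Z$ and $q\ge2$,
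$$\Big\|\max_{\tau\le n\le t}|Z_n-Z_\tau|\Big\|_{L^q}\le C_q\Big(\sum_{n=\tau}^{t-1}\|Z_{n+1}-Z_n\|_{L^q}^2\Big)^{1/2}.$$

**(F4) Change of measure.** If $\mathbb Q(E)\le p<1$, then $\mathbb P(E)\log(1/p)\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. This follows from data processing applied to the indicator of $E$.

**(F5) Cube slicing [26].** If the $U_n$ are independent and uniform on $[-1/2,1/2]$, then $\sum_nv_nU_n$ has density at most $\sqrt2/\|v\|$ for every nonzero vector $v$.
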